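# Universal Prediction Schemes and Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal prediction scheme learns, almost surely and in the weak topology, the conditional distribution of the next outcome of a stationary process given the infinite past. For outcomes in a Polish space with a compatible totally bounded metric, we construct a nonrandomized universal scheme whose successive estimates follow a martingale of true conditional distributions. The expected sum of all the errors is as small as desired, uniformly over stationary processes. Conversely, every universal scheme follows any prescribed martingale of distributions, along a subsequence and under a suitable stationary process. This gives distribution-free fluctuation inequalities for universal prediction, with matching lower bounds for finite or binary alphabets. The scheme also converges in total variation when the conditional distribution is dominated by a given measure.

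*Key words and phrases.* Universal prediction, stationary processes, martingales, upcrossings, variation, calibration.

**1. Introduction.** Consider a stationary process $\{X_t\}$ with unknown distribution $P$ and with outcomes in a Polish space $\mathscr X$. Write $X=X_0$, $X^{-t}=(X_{-t},\dots,X_{-1})$ and $X^-=(\dots,X_{-2},X_{-1})$. A *scheme* assigns a probability distribution $\hat P_t=\hat P(dx\mid X^{-t})$ measurably to the $t$-past, for every $t$ from some fixed integer $t_1$ onward. It is *universal* if, under every stationary $P$,

$$\hat P_t\to P(dx\mid X^-)\quad\text{weakly almost surely.}\tag{1}$$

Ornstein (1978) found such a scheme for finite $\mathscr X$. The general case is Theorem 11 of Algoet (1992), whose proof was corrected in Algoet (1995), hereafter [A95]. Morvai, Yakowitz and Györfi (1996) gave a simpler construction, and Algoet (1999) treated unbounded conditional means and side information. Morvai, Yakowitz and Algoet (1997) reduced the data requirements but settled for convergence in mean.

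No rate in (1) is valid for all stationary processes. The martingale and ergodic theorems have no general rates either, but they have quantitative forms that bound the fluctuations of the sequence; see Dubins (1962), Kalikow and Weiss (1999) and Hochman (2009). The purpose of this paper is to give such a form to (1) and to show that it is best possible.

Let $d$ be the bounded Lipschitz distance associated with a totally bounded metric on $\mathscr X$. Given $\delta>0$, we construct a nonrandomized scheme that is revised only at fixed sample sizes $t_1<t_2<\cdots$ and satisfies

$$\sup_{P\text{ stationary}}\ E\sum_{k\ge1}d(\hat P_{t_k},M_k)\le\delta.\tag{2}$$

Here $M_k=P(dx\mid\mathscr H_k)$ is a martingale of true conditional distributions, on an enlarged probability space, that converges to $P(dx\mid X^-)$ (Theorem 1). Thus (2) implies (1). Conversely, every universal scheme can be made to follow every martingale of distributions along a subsequence (Theorem 2).

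For a broad class of fluctuation functionals, the minimax value over universal schemes therefore equals the maximum over martingales (Theorem 3). We obtain three explicit results.

- For binary outcomes and $0<a<b<1$, the minimax probability of at least $n$ upcrossings of $[a,b]$ is exactly $(a/b)^n((1-b)/(1-a))^{n-1}$ (Theorem 3).
- The number of jumps of size $r$ in the distance $d$ can be given an exponential tail that does not depend on $P$. On an alphabet of $K\ge2$ letters its minimax mean has order $r^{-2}\log K$ for $r\le1/4$ (Theorem 4).
- The estimated mean of a Lipschitz function has almost surely finite variation in the Brownian gauge $u^2/\log\log(1/u)$. No gauge of larger order can be guaranteed, even for ergodic binary processes (Theorem 5).

Finally, for a Borel class of conditional distributions, weak convergence in (1) can be replaced by convergence in total variation exactly when the class is dominated (Theorem 6).

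The closest earlier argument is that of Morvai, Yakowitz and Györfi (1996). They split their estimate into an average of martingale differences and a Cesàro mean of a martingale. Fluctuation bounds for a fixed quantized event could be extracted from this splitting, although none are stated there. Their sample sizes are random, however, and a Cesàro mean of a martingale need not be close to a martingale in the sense of (2).

Our scheme differs from theirs and from that of [A95], and we make no claim of computational efficiency. It uses the fixed-point forecasts of Kakade and Foster (2008) and Vovk, Takemura and Shafer (2005). Random rounding of such forecasts is also due to Kakade and Foster. Foster and Hart (2018) gave a finite-recall version that remembers its own forecasts. We need a function of the outcomes alone, and obtain it by restarting at markers in the manner of Krieger (1982), with the color reduction of Linial (1992). The converse deceives a scheme at successive scales, a strategy that goes back to Bailey (1976).

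**2. Forecasting from a fixed window.** This section contains two auxiliary lemmas. Let $A$ be a finite set, $\Delta(A)$ its probability simplex and $e_a$ the unit vector at $a\in A$. Fix an integer $N\ge1$. Given $y\in A^{\mathbb Z}$, call the time $s$ a *surprise* if the word $u_s=(y_{s-2N},\dots,y_s)$ has no period in $\{1,\dots,N\}$. The constants implied by $O(\cdot)$ in this section are absolute.

LEMMA 1. *There are an integer $D\ge2N$ with $D=O(N^4\log(2|A|))$ and a shift-invariant rule that decides from $y_{s-D},\dots,y_{s+D}$ whether to mark $s$, such that distinct marks are more than $N$ apart and every surprise is within distance $N$ of a mark.*

PROOF. Call two distinct surprises neighbors if they are at distance at most $N$. A surprise has at most $2N$ neighbors. Neighbors carry different words, since $u_s=u_{s+q}$ with $1\le q\le N$ would give $u_s$ the period $q$.

Put $I=\lfloor(2N+1)^2\log_2|A|\rfloor+1$. There exist maps $g_1,\dots,g_I:A^{2N+1}\to\{1,\dots,4N\}$ such that, for any word $u$ and any list of $2N$ words different from $u$, some $g_i(u)$ differs from all values of $g_i$ on the list. Repetitions in the list are allowed. Indeed, independent uniformly random maps fail for a given word and list with probability at most $2^{-I}$, and there are at most $|A|^{(2N+1)^2}<2^I$ cases.

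Give a surprise $s$ the color $(i,g_i(u_s))$, where $i$ is the least index that separates $u_s$ from the words of all its neighbors. Neighbors receive different colors. Go through the $4NI$ colors in a fixed order, and mark each surprise of the current color that has no marked neighbor. The marks have both required properties.

The color of $s$ is determined by the symbols within distance $3N$, and each round increases the range of dependence by at most $N$. Thus $D=(4NI+3)N$ suffices. □

LEMMA 2. *Let $C$ and $V$ be finite sets, let $\kappa:A^m\to\Delta(C)$ be arbitrary and let $w:\Delta(A)\to\Delta(V)$ be continuous. There are an integer $t$ with $m<t\le m+O(N^5\log(2|A|))$ and a map $f:A^t\to\Delta(A)$ such that, for every stationary $A$-valued process $\{Y_s\}$, the forecast $p=f(Y^{-t})$ satisfies*

$$\big\|E\{\kappa(Y^{-m})\otimes w(p)\otimes(e_{Y_0}-p)\}\big\|_2\le3/\sqrt N.\tag{3}$$

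PROOF. Write $\kappa_s=\kappa(Y_{s-m},\dots,Y_{s-1})$. If $p_s$ is the forecast at time $s$, put

$$\xi_s=\kappa_s\otimes w(p_s)\otimes(e_{Y_s}-p_s).$$

Then $\|\xi_s\|_2^2\le2$.

We first describe a *run* started at time $r$. At time $s\ge r$, let $S=\sum_{r\le i<s}\xi_i$ and define $F:\Delta(A)\to\mathbb R^A$ by

$$F(p)_a=\sum_{c,v}S(c,v,a)\,\kappa_s(c)\,w_v(p).$$

Let $\Pi$ be the Euclidean projection onto $\Delta(A)$. By Brouwer's theorem, $p\mapsto\Pi(p+F(p))$ has a fixed point. Let $p_s$ be the lexicographically least one. Then $\langle F(p_s),q-p_s\rangle\le0$ for all $q\in\Delta(A)$. Taking $q=e_{Y_s}$ gives $\langle S,\xi_s\rangle\le0$, so by induction

$$\Big\|\sum_{r\le s<r+\ell}\xi_s\Big\|_2^2\le2\ell.\tag{4}$$

Call $r$ a *restart* if $r-D-1$ is marked by the rule of Lemma 1. This is determined by $Y_{r-2D-1},\dots,Y_{r-1}$. Put $H=N(D+N+1)$ and call $s$ *active* if $(s-H,s]$ contains a restart. We define the forecasts as follows.

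- At an active time, use the run started at the latest restart $r\le s$.
- At an inactive time, forecast $e_{Y_{s-q}}$, where $q\le N$ is the least period of $(Y_{s-2N},\dots,Y_{s-1})$. If there is no such period, use a fixed default.

The rule is shift invariant and uses only the last $t=m+H+2D+1$ outcomes. It defines $f$, and we must bound $\|E\xi_0\|_2$.

For a restart $r$, let $\ell_r$ be the minimum of $H$ and the distance to the next restart. The intervals $[r,r+\ell_r)$ partition the active times. Let $G$ be the event that $0$ is a restart. Splitting according to the position of the latest restart and using stationarity, we get

$$E\{\xi_0;\,0\text{ active}\}=E\Big\{\sum_{0\le s<\ell_0}\xi_s;\,G\Big\},\qquad E\{\ell_0;\,G\}=P\{0\text{ active}\}\le1.$$

Restarts are more than $N$ apart, so $P(G)\le1/N$. By (4) and the Cauchy–Schwarz inequality,

$$\|E\{\xi_0;\,0\text{ active}\}\|_2\le E\{\sqrt{2\ell_0};\,G\}\le\sqrt{2/N}.\tag{5}$$

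Suppose that $0$ is inactive and is not a surprise. Then $u_0$ has a period $q'\le N$, the period $q$ above exists, and

$$Y_0=Y_{-q'}=Y_{-q'-q}=Y_{-q}.$$

The forecast is exact and $\xi_0=0$.

Suppose that $0$ is inactive and is a surprise. There is a mark in $[-N,N]$, and hence a restart in $[1,D+N+1]$. The first positive restart has no restart among the $H$ times before it. Restarts with this property are more than $H$ apart, so one occurs at a given time with probability at most $1/H$. This case therefore has probability at most $(D+N+1)/H=1/N$, and it contributes at most $\sqrt2/N$. Together with (5), this proves (3). □

**3. Construction and consistency of the estimates.** Fix a totally bounded metric $\rho\le1$ that induces the topology of $\mathscr X$. One exists because $\mathscr X$ embeds in the Hilbert cube. For finite $\mathscr X$ we always use the discrete metric. Let $\mathscr P$ be the space of distributions on $\mathscr X$, write $Q\{h\}=\int h\,dQ$, and put

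$$d(Q,R)=\sup\big\{|Q\{h\}-R\{h\}|:\ 0\le h\le1,\ h\text{ is 1-Lipschitz}\big\}.$$

This distance metrizes weak convergence. Let $\|Q-R\|_{\mathscr G}=\sup_{B\in\mathscr G}|Q(B)-R(B)|$, and omit the subscript when $\mathscr G$ is the Borel field. For finite $\mathscr X$ we have $d(Q,R)=\|Q-R\|$. If $\mathscr G$ is a finite field whose atoms have diameter at most $\varepsilon$, then replacing $h$ by its infimum on each atom shows that

$$d(Q,R)\le\|Q-R\|_{\mathscr G}+\varepsilon.\tag{6}$$

Choose a summable sequence $0<\varepsilon_k<1$, positive integers $m_k\uparrow\infty$ and increasing finite Borel fields $\mathscr G_k$ whose atoms have diameter at most $\varepsilon_k$. Let $\mathscr F_k$ be generated by the events $\{X_{-i}\in B\}$ with $1\le i\le m_k$ and $B\in\mathscr G_k$. These fields increase to $\sigma(X^-)$. Fix also a reference distribution $\mu\in\mathscr P$; its choice matters only in Section 6.

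Let $U_1,U_2,\dots$ be independent uniform variables, independent of the process. They enter the analysis but are not used by the scheme.

THEOREM 1. *There are integers $t_1<t_2<\cdots$, a nonrandomized scheme with $\hat P_t=\hat P_{t_k}$ for $t_k\le t<t_{k+1}$, and increasing finite fields $\mathscr H_k$ with*

$$\mathscr F_k\subseteq\mathscr H_k\subseteq\sigma(X^{-t_k},U_1,\dots,U_k),$$

*none of which depends on $P$, with the following property. Under every stationary $P$, the martingale $M_k=P(dx\mid\mathscr H_k)$ satisfies*

$$E\|\hat P_{t_k}-M_k\|_{\mathscr G_k}\le\varepsilon_k,\qquad E\,d(\hat P_{t_k},M_k)\le2\varepsilon_k\tag{7}$$

*for all $k$, and converges weakly almost surely to $P(dx\mid X^-)$. In particular, the scheme is universal.*

*If $\mathscr X$ is finite, $m_k=2^k$ and $\varepsilon_k=\varepsilon2^{-2^k}$ with $0<\varepsilon\le1$, then there is $c=c(|\mathscr X|,\varepsilon)>0$ such that, for $t_k\le t<t_{k+1}$,*

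$$E\|\hat P_t-M_k\|\le t^{-c}\quad\text{and}\quad m_k\ge c\log_2t.\tag{8}$$

PROOF. At stage $j$ we construct a probability vector $p^{(j)}$ on the atoms of $\mathscr G_j$, as a function of the $\mathscr G_j$-quantized $t_j$-past. We also construct a rounded version $R_j$, which is a function of $(p^{(j)},U_j)$ with values in a finite set $V_j$. Suppose this has been done for $j<k$, with $t_0=0$.

Let $A$ be the set of atoms of $\mathscr G_k$, and let $Y_s$ be the atom containing $X_s$. The variable

$$Z=(Y^{-m_k},R_1,\dots,R_{k-1})$$

takes values in $C=A^{m_k}\times V_1\times\cdots\times V_{k-1}$. Its conditional law given the entire process has the form $\kappa(Y^{-m})$, where $m=\max(m_k,t_{k-1})$ and $\kappa$ does not depend on $P$.

Put $\eta=\varepsilon_k/2$. Let $V=V_k$ be a maximal $\eta/2$-separated subset of $\Delta(A)$ in the $\ell^1$ norm. Comparison of volumes gives $|V|\le(9/\varepsilon_k)^{|A|}$. Define the continuous weights

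$$w_v(p)=\frac{(\eta-\|p-v\|_1)^+}{\sum_{v'\in V}(\eta-\|p-v'\|_1)^+}.$$

Apply Lemma 2 with $N=N_k=\lceil9|A||C||V|/\eta^2\rceil$. It provides the window length $t_k>m$ and the forecast $p=p^{(k)}$. Set

$$\hat P_{t_k}(dx)=\sum_{B\in A}p(B)\,\mu(dx\mid B),\tag{9}$$

where $\mu(dx\mid B)$ means a fixed point mass in $B$ if $\mu(B)=0$.

Use $U_k$ to draw $R_k\in V$ with probabilities $w_v(p)$, so that $\|R_k-p\|_1\le\eta$. Put $\mathscr H_k=\sigma(Z,R_k)$. These fields increase and satisfy the stated inclusions.

Given the entire process, $(Z,R_k)$ has law $\kappa(Y^{-m})\otimes w(p)$. Hence (3) gives

$$E\big\|E\{e_{Y_0}-p\mid\mathscr H_k\}\big\|_1=\big\|E\{\kappa(Y^{-m})\otimes w(p)\otimes(e_{Y_0}-p)\}\big\|_1\le3\sqrt{\frac{|A||C||V|}{N}}\le\eta.$$

Since $R_k$ is $\mathscr H_k$-measurable, both $p$ and $E\{p\mid\mathscr H_k\}$ lie within $\eta$ of $R_k$. It follows that

$$E\big\|E\{e_{Y_0}\mid\mathscr H_k\}-p\big\|_1\le3\eta.$$

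The norm on the left equals $2\|M_k-\hat P_{t_k}\|_{\mathscr G_k}$. This proves the first inequality in (7), and (6) gives the second.

The limiting field $\mathscr H_\infty$ lies between $\sigma(X^-)$ and $\sigma(X^-,U_1,U_2,\dots)$. By independence, conditioning $X$ on it is the same as conditioning on $X^-$. The martingale convergence theorem, applied to a countable convergence-determining family of functions, shows that $M_k\to P(dx\mid X^-)$ weakly almost surely. By (7), $\sum_kd(\hat P_{t_k},M_k)$ is finite almost surely. This proves (1).

For finite $\mathscr X$ and the stated parameters, $\log|V_j|=O(2^j)$. Thus $\log|C|$ and $\log N_k$ are $O(2^k)$. Since $t_k\le\max(m_k,t_{k-1})+O(N_k^5)$, there is $c>0$ with $\log_2t_{k+1}\le2^k/c$ for all $k$. Now (8) follows from (7). □

The fields $\mathscr H_k$ cannot be required to make the estimate itself measurable. To see this we adapt the example of Oakes (1985). Given a binary scheme and a sample size $t$, take a stationary law for the order-$t$ chain in which $X=1$ exactly when $\hat P_t(\{1\})<1/2$. Any field that determines $\hat P_t$ then determines $X$, and the conditional distribution is at distance at least $1/2$ from the estimate.

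**4. A converse for all universal schemes.** A *martingale of distributions* is a sequence of random elements $M_n$ of $\mathscr P$ such that $E\{M_{n+1}(B)\mid M_1,\dots,M_n\}=M_n(B)$ for all Borel $B$.

Such a sequence has a weak almost sure limit $M_\infty\in\mathscr P$, and

$$E\{M_\infty(B)\mid M_1,\dots,M_n\}=M_n(B).\tag{10}$$

Indeed, the limit exists on the compact completion of $(\mathscr X,\rho)$. There (10) holds for continuous functions and hence for Borel sets. The Polish space $\mathscr X$ is a Borel subset of its completion, so (10) gives $M_\infty(\mathscr X)=1$.

THEOREM 2. *Let $\{\hat P_t\}$ be any universal scheme, let $\{M_n\}$ be any martingale of distributions and let $\delta_n>0$. There are integers $s_1<s_2<\cdots$ and a probability space carrying a stationary process and a copy $\{M'_n\}$ of $\{M_n\}$ such that*

$$E\,d(\hat P_{s_n},M'_n)\le\delta_n\quad\text{for all }n.\tag{11}$$

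PROOF. We choose periods $1=L_1<L_2<\cdots$, each dividing the next, and random distributions $M_{n,t}$ that depend on $t\in\mathbb Z$ only through its residue modulo $L_n$. Let $\mathscr A_n$ be generated by the first $n$ levels of this array.

The first level consists of one copy of $M_1$. Given $\mathscr A_n$, draw the $M_{n+1,t}$ independently for the different residues $t$ modulo $L_{n+1}$. For residue $t$, use the conditional law of $M_{n+1}$ given

$$(M_1,\dots,M_n)=(M_{1,t},\dots,M_{n,t}).$$

The array is stationary in $t$, and each sequence $\{M_{n,t}\}_{n\ge1}$ is a copy of the martingale.

Suppose $L_1,\dots,L_n$ have been chosen. Let $\{X^{(n)}_t\}$ be conditionally independent given $\mathscr A_n$, with laws $M_{n,t}$. This process is stationary. The empirical distributions of $X^{(n)}_{-L_n},X^{(n)}_{-2L_n},\dots$ converge almost surely to $M_{n,0}$, so the infinite past determines $M_{n,0}$. Also, $M_{n,0}$ is the conditional law of $X^{(n)}_0$ given the past and $\mathscr A_n$. It is therefore the conditional law given the past alone.

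By universality and bounded convergence, we can choose $s_n>s_{n-1}$ with

$$E\,d\big(\hat P(dx\mid X^{(n)}_{-s_n},\dots,X^{(n)}_{-1}),\,M_{n,0}\big)\le\delta_n.\tag{12}$$

Let $L_{n+1}$ be a proper multiple of $L_n$ that exceeds $s_n$. This completes the induction.

Put $M_{\infty,t}=\lim_nM_{n,t}$. Given the whole array, draw the $X_t$ independently with laws $M_{\infty,t}$. The resulting process is stationary.

Fix $n$. The times $-s_n,\dots,-1$ are distinct modulo $L_j$ for every $j>n$. Given $\mathscr A_n$, their continuations $\{M_{j,t}\}_{j>n}$ are therefore independent. By (10), $X_{-s_n},\dots,X_{-1}$ are then conditionally independent given $\mathscr A_n$, with laws $M_{n,t}$. Thus $(X^{-s_n},M_{n,0})$ has the same law as the pair appearing in (12). Taking $M'_n=M_{n,0}$ proves (11). □

Only convergence in probability was used. The lower bounds below therefore persist if (1) is weakened in this way.

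**5. Fluctuations of the estimates.** In this section $\inf_{\hat P}$ ranges over universal schemes and $\sup_P$ over stationary distributions. By the ergodic decomposition, restricting to ergodic $P$ does not change these suprema.

Call a Borel map $\Phi:\mathscr P^{\mathbb N}\to[0,\infty]$ a *fluctuation functional* if it has two properties. First, $\Phi(\{q_{\pi(n)}\})\le\Phi(\{q_n\})$ for every nondecreasing unbounded $\pi:\mathbb N\to\mathbb N$. Second, for some finite $\lambda$,

$$\Phi(q)\le\Phi(q')+\lambda\sum_nd(q_n,q'_n)\quad\text{for all }q,q'.$$

For example, when $\alpha\ge1$, the supremum of $(\sum_id(q_{n_i},q_{n_{i+1}})^\alpha)^{1/\alpha}$ over increasing sequences of indices is such a functional, with $\lambda=2$.

THEOREM 3. (a) *For every fluctuation functional,*

$$\inf_{\hat P}\sup_PE\,\Phi(\{\hat P_t\})=\sup_ME\,\Phi(\{M_n\}),\tag{13}$$

*where $M$ ranges over martingales of distributions. The scheme of Theorem 1 exceeds this value by at most $2\lambda\sum_k\varepsilon_k$, for all such functionals simultaneously.*

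(b) *Let $\mathscr X=\{0,1\}$ and $0<a<b<1$. Let $\operatorname{Up}(a,b)$ be the number of passages of $\hat P_t(\{1\})$ from $[0,a]$ to $[b,1]$. For every $n\ge1$,*

$$\inf_{\hat P}\sup_PP\{\operatorname{Up}(a,b)\ge n\}=\Big(\frac ab\Big)^n\Big(\frac{1-b}{1-a}\Big)^{n-1}.\tag{14}$$

PROOF. (a) The scheme of Theorem 1 satisfies

$$\Phi(\{\hat P_t\})\le\Phi(\{\hat P_{t_k}\})\le\Phi(\{M_k\})+\lambda\sum_kd(\hat P_{t_k},M_k).$$

For any universal scheme and any martingale, Theorem 2 gives a process on which

$$\Phi(\{M'_n\})\le\Phi(\{\hat P_t\})+\lambda\sum_nd(\hat P_{s_n},M'_n).$$

Take expectations and let $\sum\varepsilon_k$ and $\sum\delta_n$ tend to zero.

(b) Denote the right side of (14) by $\beta(a,b)$. A martingale in $[0,1]$ that is at or below $a$ later reaches $[b,1]$ with conditional probability at most $a/b$. One that is at or above $b$ later reaches $[0,a]$ with conditional probability at most $(1-b)/(1-a)$. Applying these maximal inequalities at successive passage times gives the classical bound $\beta(a,b)$ for $n$ upcrossings.

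For the scheme of Theorem 1 and small $\gamma>0$, Markov's inequality therefore gives

$$P\{\operatorname{Up}(a,b)\ge n\}\le\beta(a+\gamma,b-\gamma)+\frac2\gamma\sum_k\varepsilon_k.$$

Let $\sum\varepsilon_k\to0$ and then $\gamma\to0$.

For the lower bound, consider the martingale that starts at $a-\gamma$, moves from $a-\gamma$ to $b+\gamma$ or $0$, moves from $b+\gamma$ to $a-\gamma$ or $1$, and is absorbed at $0$ and $1$. It makes at least $n$ upward passages between $a-\gamma$ and $b+\gamma$ with probability $\beta(a-\gamma,b+\gamma)$. By Theorem 2, every universal scheme has

$$\sup_PP\{\operatorname{Up}(a,b)\ge n\}\ge\beta(a-\gamma,b+\gamma)-\frac1\gamma\sum_j\delta_j.$$

Let $\sum\delta_j\to0$ and then $\gamma\to0$. □

We next bound the fluctuations of the entire distribution. Let $J_r$ be the supremum of the integers $n$ for which there are sample sizes $s_1<s'_1\le s_2<s'_2\le\cdots\le s_n<s'_n$ with $d(\hat P_{s_i},\hat P_{s'_i})\ge r$ for all $i$. The use of entropy to control a martingale of probabilities is familiar; see Neyman (2013).

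THEOREM 4. (a) *Use the scheme of Theorem 1 with $\varepsilon_k\le2^{-k}$. Let $0<r\le1$ and $K\ge2$, and suppose $\mathscr X$ has a Borel partition into at most $K$ sets of diameter at most $r/4$. Put $\ell=\lceil16r^{-2}\log K\rceil$. Under every stationary $P$,*

$$P\{J_r\ge2n\ell\}\le2^{1-n}\quad(n\ge1),\qquad EJ_r\le6\ell.\tag{15}$$

(b) *If $\mathscr X$ has $K\ge2$ elements and $0<r\le1/4$, then every universal scheme satisfies*

$$\sup_PEJ_r\ge\lfloor\log_2K\rfloor\,\lfloor1/(4r)\rfloor^2.$$

PROOF. (a) Let $\mathscr D$ be the field of the partition, and let $\operatorname{Ent}(Q)\in[0,\log K]$ be the entropy of $Q$ on its atoms. Define $T_0=1$ and

$$T_{j+1}=\inf\{k>T_j:\|M_k-M_{T_j}\|_{\mathscr D}\ge r/4\}.$$

For bounded stopping times $S\le T$, optional sampling identifies the expected decrease in entropy with the expected relative entropy of $M_T$ with respect to $M_S$ on $\mathscr D$. By Pinsker's inequality,

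$$E\{\operatorname{Ent}(M_S)-\operatorname{Ent}(M_T)\mid\mathscr H_S\}\ge2E\{\|M_T-M_S\|_{\mathscr D}^2\mid\mathscr H_S\}.$$

Apply this to consecutive terms of $T_j\wedge k,\dots,T_{j+\ell}\wedge k$, sum, and let $k\to\infty$. On $\{T_j<\infty\}$ we obtain

$$\frac{\ell r^2}{8}P\{T_{j+\ell}<\infty\mid\mathscr H_{T_j}\}\le\log K.$$

The conditional probability is at most $1/2$, so $P\{T_{n\ell}<\infty\}\le2^{-n}$.

By (7), and since $2^{\ell-1}\ge\ell\ge8/r$,

$$P\Big\{\sum_{k>n\ell}d(\hat P_{t_k},M_k)>r/4\Big\}\le\frac8r\,2^{-n\ell}\le2^{-n}.\tag{16}$$

Suppose that $J_r\ge2n\ell$ and that the event in (16) does not occur. Each jump joins two different stages, so at least $n\ell$ jumps join stages $k<k'$ with $k>n\ell$. For each of these, $d(M_k,M_{k'})\ge3r/4$, and hence $\|M_k-M_{k'}\|_{\mathscr D}\ge r/2$ by (6).

The interval $(k,k']$ must then contain some $T_j$. Otherwise both distributions would be at distance less than $r/4$ from the same $M_{T_j}$. These intervals are disjoint, so $T_{n\ell}<\infty$. This proves the tail bound, and summation gives the bound on the mean.

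(b) Put $m=\lfloor\log_2K\rfloor$ and $j=\lfloor1/(4r)\rfloor$. Identify a subset of $\mathscr X$ with $\{0,1\}^m$ and start from the product of $m$ fair coins. Let the coin parameters move one after another, each performing a symmetric random walk with step $1/(2j)$ until it reaches $0$ or $1$.

The product distributions form a martingale. It makes $mj^2$ moves on average, each of size $1/(2j)\ge2r$. In Theorem 2, each move produces a jump of size at least $r$ in the estimates, unless the error at one of its endpoints exceeds $r/2$. The expected number of exceptions is at most $4r^{-1}\sum\delta_n$, which is arbitrarily small. □

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The $\varphi$-variation of a real sequence or path $z$ is

$$\operatorname{Var}_\varphi(z)=\sup\sum_i\varphi(|z_{s_{i+1}}-z_{s_i}|),$$

where the supremum is over finite increasing sequences of times. Put

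$$\psi(u)=\frac{u^2}{\log\log(e^e+1/u)}.$$

This gauge satisfies $\psi(u)\le u^2$, and $\psi(2u)/\psi(u)$ is bounded.

We use the following theorem of Taylor (1972). On every interval $[0,T]$ with $T>0$, Brownian motion has almost surely finite $\psi$-variation, and the supremum of the $\psi$-sums over partitions of mesh at most $\gamma$ has a positive limit as $\gamma\downarrow0$. By continuity of the path, its $\varphi$-variation is consequently infinite whenever $\varphi(u)/\psi(u)\to\infty$ as $u\downarrow0$.

THEOREM 5. (a) *For the scheme of Theorem 1, every $\rho$-Lipschitz function $h$ and every stationary $P$, the sequence $\hat P_t\{h\}$ has finite $\psi$-variation almost surely.*

(b) *Let $\mathscr X=\{0,1\}$, and let $\varphi$ be a gauge with $\varphi(u)/\psi(u)\to\infty$ as $u\downarrow0$. For every universal scheme there is a stationary ergodic process under which $\hat P_t(\{1\})$ has infinite $\varphi$-variation almost surely.*

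PROOF. (a) We may assume that $h$ is 1-Lipschitz with values in $[0,1]$. By the Skorokhod representation for square-integrable martingales [Hall and Heyde (1980), Theorem A.1], the sequence $M_k\{h\}-M_1\{h\}$ has the law of $W(\tau_k)$. Here $W$ is a Brownian motion, the $\tau_k$ are nondecreasing, and

$$E\tau_k=E(M_k\{h\}-M_1\{h\})^2\le1.$$

Thus $\sup_k\tau_k<\infty$ almost surely, and $M_k\{h\}$ has finite $\psi$-variation by Taylor's theorem.

The differences $\hat P_{t_k}\{h\}-M_k\{h\}$ are almost surely absolutely summable by (7). Since $\psi(u+v)\le c(\psi(u)+v^2)$ for a constant $c$, assertion (a) follows.

(b) For $j\ge1$, let $W_j$ be independent Brownian motions on $[0,1]$, with $W_j$ stopped when its absolute value reaches $2^{-j-1}$. Each has infinite variation in the gauge $\varphi(u/4)$. The points of a finite partition can be moved to dyadic rationals so that every nonzero increment keeps at least half its size.

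Hence there are a finite deterministic grid containing $0$ and $1$, and a number $\alpha_j>0$, with the following property. With probability at least $1-2^{-j}$, there are nonoverlapping intervals with endpoints in the grid on which the increments $\Delta_i$ of $W_j$ satisfy

$$|\Delta_i|\ge\alpha_j,\qquad\sum_i\varphi(|\Delta_i|/2)\ge j.\tag{17}$$

Start at $1/2$ and concatenate the paths $W_1,W_2,\dots$, sampled on their grids. The result is a martingale in $[0,1]$. Apply Theorem 2, choosing the $\delta_n$ so that their sum over the $j$th grid is at most $2^{-j}\alpha_j/4$.

With probability at least $1-2^{-j}$, all errors on that grid are at most $\alpha_j/4$. Each increment in (17) then produces an increment of the estimates of size at least $|\Delta_i|/2$. So the $\varphi$-variation of the estimates is at least $j$ with probability at least $1-2^{1-j}$.

The variation is therefore infinite almost surely. The same holds under almost every ergodic component of the process. □

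**6. Consistency in total variation.** Recall the reference distribution $\mu$ in (9). A class $\mathscr M\subseteq\mathscr P$ is *dominated* if all its members are absolutely continuous with respect to one probability distribution.

THEOREM 6. (a) *Let $\sigma_\mu$ be the mass of the $\mu$-singular part of $P(dx\mid X^-)$. Under every stationary $P$, the scheme of Theorem 1 satisfies*

$$\limsup_t\|\hat P_t-P(dx\mid X^-)\|\le\sigma_\mu\quad\text{almost surely.}\tag{18}$$

(b) *Let $\mathscr M\subseteq\mathscr P$ be a Borel set. There is a scheme that converges almost surely in total variation to $P(dx\mid X^-)$, for every stationary process with $P(dx\mid X^-)\in\mathscr M$ almost surely, if and only if $\mathscr M$ is dominated.*

PROOF. (a) Let $f(x\mid X^-)$ be a jointly measurable density of the absolutely continuous part of $P(dx\mid X^-)$. It is also the density of the absolutely continuous part of $P(d\omega)P(dx\mid X^-)$ with respect to $P\times\mu$, on the product of $\mathscr H_\infty$ and the Borel field. The corresponding density on the finite field $\mathscr H_k\otimes\mathscr G_k$ is

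$$f_k(\omega,x)=\frac{M_k(B)}{\mu(B)},\qquad x\in B,\ B\text{ an atom of }\mathscr G_k,\ \mu(B)>0.$$

By the martingale differentiation theorem, densities of absolutely continuous parts along increasing fields converge almost everywhere to the density on the limiting field. Thus $f_k\to f$ almost everywhere for $P\times\mu$. Fubini's theorem and dominated convergence give

$$\int\min(f_k,f)\,d\mu\to\int f\,d\mu=1-\sigma_\mu\quad\text{almost surely.}$$

Define $\hat f_k$ like $f_k$, with $\hat P_{t_k}$ in place of $M_k$. By (7),

$$\int|\hat f_k-f_k|\,d\mu\le2\|\hat P_{t_k}-M_k\|_{\mathscr G_k}\to0\quad\text{almost surely.}$$

By (9), both $\hat P_{t_k}$ and $P(dx\mid X^-)$ are at least as large as the measure $\min(\hat f_k,f)\,d\mu$. Their distance is therefore at most $1-\int\min(\hat f_k,f)\,d\mu$, and (18) follows.

(b) Sufficiency follows from (a). Suppose $\mathscr M$ is not dominated. Then it is not separable in total variation, since a dense sequence $Q_i$ would give the dominating distribution $\sum2^{-i}Q_i$. So for some $\gamma>0$ it is not a countable union of sets of total variation diameter at most $\gamma$.

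The graph $\{(Q,R):\|Q-R\|>\gamma\}$ is open in the weak topology. By a theorem of Feng (1993), an open graph on an analytic subset of a Polish space either has a countable coloring or contains a complete subgraph on a Cantor set. The first alternative has been excluded. Hence there is a weakly continuous map $\theta\mapsto Q_\theta$ from $\{0,1\}^{\mathbb N}$ into $\mathscr M$ with $\|Q_\theta-Q_{\theta'}\|>\gamma$ for $\theta\ne\theta'$.

Take independent fair bits $b_{n,i}$ for $n\ge1$ and $i\in\mathbb Z/2^n\mathbb Z$. Put $\theta_t=(b_{n,\,t\bmod2^n})_{n\ge1}$. Given the bits, draw the $X_t$ independently with laws $Q_{\theta_t}$. This process is stationary.

The sequences $\theta_{-j2^n}$ agree with $\theta_0$ in their first $n$ digits. Let $E_{n,m}$ be the empirical distribution of $X_{-j2^n}$, $1\le j\le m$. The functions defining $d$ form a totally bounded set in the uniform norm. The strong law for bounded independent variables and the uniform continuity of $\theta\mapsto Q_\theta$ therefore give

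$$\lim_n\limsup_m d(E_{n,m},Q_{\theta_0})=0\quad\text{almost surely.}$$

Thus $X^-$ determines $Q_{\theta_0}$. As in the proof of Theorem 2, it follows that $P(dx\mid X^-)=Q_{\theta_0}\in\mathscr M$.

For fixed $t$, however, the bits $b_{n,0}$ with $2^n>t$ are jointly independent of $X^{-t}$. The conditional law of $\theta_0$ given $X^{-t}$ therefore has no atoms. Any estimate is within $\gamma/2$ of at most one $Q_\theta$. Consequently every scheme has $\|\hat P_t-P(dx\mid X^-)\|>\gamma/2$ almost surely, for every $t$. □
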